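\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib,fullpage}

\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\hSigma}{\hat{\bSigma}}
\newcommand{\tSigma}{\tilde{\bSigma}}
\newcommand{\bS}{\mathbf S}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\A}{\mathbf A}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\trace}{\mathrm{trace}}

\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{\bf Graph-Guided Banding without the Graph:\\ Limits in Operator Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-guided banding assumes that two variables are uncorrelated unless they lie within $B$ hops of each other on a seed graph. Bien, who introduced the method, asked what can be done when such a graph exists but is not available. We answer this in operator norm for $n$ Gaussian observations of $p$ variables, with bounded spectrum and a seed graph of degree at most $q+1$, where $q\ge2$. Thresholding guarantees a squared error of order $q^{2B}\log p/n$. We show that, for $p\ge q^{2B+4}$, the minimax rate is $\min\{1,q^{B+1}\log p/n\}$, up to a factor of order $B^2$ in the upper bound. Thus the mere existence of a seed graph lowers the exponent of the row sparsity from $2$ to $1+1/B$.

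A third exponent appears when computation is restricted. Let $q$ and $B$ be fixed, $p$ large, and $n\ge36q^{\lceil3B/2\rceil}\log p$. We give a polynomial-time estimator with squared error of order $q^{\lceil 3B/2\rceil}\log p/n$, and we prove that no estimator whose entries are polynomials of degree at most $p^{1/5}$ in the data improves on this order. This exponent exceeds the minimax one exactly when $B\ge3$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many uses of a covariance matrix, such as principal components and discriminant analysis, need an estimate that is accurate in operator norm. In high dimensions this is possible only under structural assumptions. Suppose that the spectrum is bounded and that each row has at most $d$ nonzero elements. The squared error achievable from $n$ Gaussian observations is well understood in two situations:
\begin{enumerate}
\item {\bf Nothing is known about where the nonzeros are.} Thresholding attains $d^2\log p/n$ \citep{BL08}, and \citet{CZ12} prove that this is the minimax rate.
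\item {\bf The locations of the nonzeros are known.} For $n\ge d$, setting the other elements of the sample covariance matrix to zero attains $d/n$ up to logarithmic factors \citep{LV12,CGT12}.
\end{enumerate}
The difference is a full power of $d$, so it matters which kinds of prior knowledge lead from the first situation toward the second.

\citet{Bien16} proposes a flexible kind of prior knowledge, namely a {\em seed graph} $G$ on the variables. Let $d_G$ be its shortest-path distance.

\begin{defn}[\citealp{Bien16}]
A matrix $\bSigma$ is {\bf $B$-banded with respect to $G$} if its nonzero off-diagonal elements all lie in
$g(G)=\{jk:1\le d_G(j,k)\le B\}$.
\end{defn}

That paper takes $G$ as an input. It proves Frobenius-norm bounds and bandwidth recovery, and it reports operator-norm errors in simulation. It closes by asking what can be done if a seed graph exists but is unavailable, and how the properties of the graph determine the difficulty of estimation. We take up these questions for seed graphs of bounded degree.

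\begin{defn}
For integers $q\ge2$ and $B\ge1$, let $\cG_q$ be the set of graphs on $[p]$ with maximum degree at most $q+1$. Let $\cF(q,B)$ be the set of matrices $0\preceq\bSigma\preceq2I_p$ that are {\bf $B$-banded with respect to some} $G\in\cG_q$.
\end{defn}

The row sparsity of this class is of order $d=q^B$. In a matrix of $\cF(q,B)$, variables that are adjacent in $G$ may be uncorrelated, so $G$ is in general not identifiable. One might therefore expect the class to be as hard as patternless sparsity. We show that it is much easier, and we show where the improvement stops. Table \ref{tab:rates} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
\hline
Setting & Squared error & Source\\
\hline
Seed graph known & $q^B/n$, up to logarithms & \citet{LV12}\\
Seed graph unknown: minimax rate & $q^{B+1}\log p/n$, up to $B^2$ & Theorems \ref{thm:lower} and \ref{thm:upper}\\
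\quad attained in polynomial time & $q^{\lceil3B/2\rceil}\log p/n$ & Theorem \ref{thm:scan}\\
\quad lower bound at degree $p^{1/5}$ & $q^{\lceil3B/2\rceil}\log p/n$ & Theorem \ref{thm:lowdeg}\\
Row sparsity alone & $q^{2B}\log p/n$ & \citet{CZ12}\\
\hline
\end{tabular}
\caption{\small\em Operator-norm rates for Gaussian data, when they are below a small constant. Theorem \ref{thm:lower} requires $p\ge q^{2B+4}$. Theorems \ref{thm:scan} and \ref{thm:lowdeg} require $p$ to be large given $q$ and $B$.}
\label{tab:rates}
\end{table}

Section \ref{sec:minimax} gives a lower bound for all estimators and an estimator that attains it for every fixed $B$. That estimator searches over graphs, so in Section \ref{sec:scan} we study a polynomial-time alternative, together with a lower bound for low-degree polynomials. Section \ref{sec:discussion} lists what remains open.

We know of no earlier operator-norm rate for $\cF(q,B)$ better than that of thresholding. \citet{WL09} estimate an unknown ordering and then band, which corresponds to an unknown path. The closest result to ours is that of \citet{CZ12}, which corresponds to $B=1$. Our first lower bound uses their way of combining the methods of Assouad and Le Cam. Our second uses the low-degree framework \citep{Hopkins18,KWB19,SW22}. For random graph data, this framework has been applied to planted dense cycles by \citet{MWZ23} and to general planted subgraphs by \citet{EH25}. The idea that efficient detection depends on the density of small subgraphs appears in \citet{BCCFV10}.

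\medskip
\noindent{\bf Notation:} For a set $g$ of ordered pairs, $\A_g$ is obtained from $\A$ by setting the elements outside $g$ to zero, and $\bar g$ is $g$ together with the diagonal. For vectors, $x_J$ is defined in the same way and $\|x\|$ is the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only, and $p\ge2$ throughout. In a graph of $\cG_q$, the number of paths of length between $1$ and $i$ starting at a given node is at most
\begin{equation}
V_i=(q+1)(1+q+\dots+q^{i-1}),\qquad\text{and}\qquad q^i\le V_i\le 3q^i-1\quad(i\ge1).
\label{eq:V}
\end{equation}

\section{Banding with an unknown seed graph}
\label{sec:minimax}

Let $\bS=n^{-1}\sum_{i=1}^n\X_i\X_i^T$. The difference of two matrices in $\cF(q,B)$ is supported on the diagonal and two bands. We therefore measure fit by
$$
N(\A)=\max_{G,G'\in\cG_q}\big\|\A_{\bar g(G)\cup\bar g(G')}\big\|_\op
$$
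and define the {\em minimum distance estimator}
\begin{equation}
\hSigma\in\arg\min_{\bSigma\in\cF(q,B)}N(\bS-\bSigma).
\label{eq:md}
\end{equation}
The minimum exists because $\cF(q,B)$ is compact. The estimator uses $q$ and $B$, and it needs no other information about the graph.

\subsection{Theory}

\begin{ass}[distribution of data]
The vectors $\X_1,\dots,\X_n$ are independent $\mathcal N({\bf 0},\bSigma^*)$, with $\bSigma^*\in\cF(q,B)$.
\label{ass:data}
\end{ass}

\begin{ass}[number of variables]
We have $p\ge q^{2B+4}$.
\label{ass:p}
\end{ass}

\noindent An unknown mean can be removed at the cost of one observation. We write
$$
R(\mathbf T)=\sup_{\bSigma^*\in\cF(q,B)}\E\|\mathbf T-\bSigma^*\|_\op^2
$$
for the worst-case risk of an estimator $\mathbf T$.

\subsubsection{Lower bound}

\begin{thm}
Under Assumptions \ref{ass:data} and \ref{ass:p}, for every $n\ge1$ and every estimator $\mathbf T$,
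$$
R(\mathbf T)\gtrsim\min\left\{1,\ \frac{q^{B+1}\log p}{n}\right\}.
$$
\label{thm:lower}
\end{thm}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The hard seed graphs consist of $q$-ary trees of depth $B$ whose leaves are glued together at random, $q$ at a time. Only roots and leaves are correlated. A root can then be correlated with $q^B$ leaves and a leaf with $q$ roots, and the rate is the product of these two numbers. The theorem covers any procedure that first learns a graph and then bands, including the spanning tree heuristic suggested by \citet{Bien16}.

\subsubsection{Operator norm error}

\begin{thm}
Under Assumption \ref{ass:data}, for all $n$ and $p$, the estimator \eqref{eq:md} satisfies
$$
R(\hSigma)\lesssim\min\left\{1,\ \frac{B^2q^{B+1}\log p}{n}\right\}.
$$
\label{thm:upper}
\end{thm}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For each fixed $B$, the two theorems determine the minimax rate jointly in $n$, $p$ and $q$. In terms of $d=q^B$, it is $\min\{1,d^{1+1/B}\log p/n\}$. If $B$ grows, the bounds differ by a factor of order $B^2\le(\log_2d)^2$. For $B=1$ we recover the rate of \citet{CZ12}.

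The proof must bound the noise on all bands at once. Given test vectors $x$ and $y$, we give each edge a weight that measures how much of $xy^T$ is carried by paths through that edge. The weights sum to $O(Bq^{(B+1)/2})$ for every graph. We then rebuild the graph in order of decreasing weight, so that a union bound is paid only for the edges revealed so far.

\section{Banding in polynomial time}
\label{sec:scan}

A band is covered by cliques, each of which is a ball around a node or an edge. This suggests thresholding small principal submatrices in place of single elements. \citet{CY12} threshold blocks along a known ordering. Here the blocks have to be found, which we do by searching over small subsets, as \citet{DKWB24} do for sparse principal components. Put
$$
b=\lfloor B/2\rfloor,\qquad s=6q^b,\qquad\lambda=56\sqrt{\log p/n},
$$
and note that $2B-b=\lceil3B/2\rceil$. Given a set $M$ of pairs already selected, the {\em residual energy} of $I\subseteq[p]$ is
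$$
e_M(I)=\sum_{jk\in(I\times I)\setminus\bar M}\bS_{jk}^2.
$$
We call $I$ {\em heavy} if $2\le|I|\le s$ and $e_M(I)>\lambda^2(|I|-1)$. The {\em scan estimator} $\tSigma$ is the output of Algorithm \ref{alg:scan}.

\subsection{Computation}

\begin{algorithm}[h]
\caption{\small\em The scan estimator}
\begin{itemize}
\item Start with $M=\emptyset$.
\item While a heavy set exists:
\begin{enumerate}
\item Choose a heavy set $I$ of smallest cardinality.
\item Add all off-diagonal pairs of $I\times I$ to $M$.
\end{enumerate}
\item Output $\tSigma=\bS_{\bar M}$.
\end{itemize}
\label{alg:scan}
\end{algorithm}

Every round adds a new pair, so the algorithm uses $O(np^2+s^2p^{s+2})$ operations. This is polynomial for fixed $q$ and $B$. If a positive semidefinite estimate is wanted, replacing the negative eigenvalues by zero at most doubles the operator-norm error.

\subsection{Theory}

\begin{ass}[relation between $n$ and $p$]
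We have $n\ge36q^{\lceil3B/2\rceil}\log p$ and $p\ge p_0(q,B)$, where $p_0(q,B)\ge q^{2B+4}$ is a sufficiently large number depending only on $q$ and $B$.
\label{ass:large}
\end{ass}

\noindent The condition on $n$ says that the rate below is at most $1/36$. The constants hidden in the results of this section do not depend on $q$ or $B$.

\subsubsection{Operator norm error}

\begin{thm}
Under Assumptions \ref{ass:data} and \ref{ass:large},
$$
R(\tSigma)\lesssim\frac{q^{\lceil3B/2\rceil}\log p}{n}.
$$
\label{thm:scan}
\end{thm}
\begin{proof}
See Appendix \ref{app:scan}.
\end{proof}

\subsubsection{Lower bound for low-degree polynomials}

The scan looks at only $s$ variables at a time. The next theorem shows that polynomials of far higher degree cannot improve on its rate. A {\em polynomial} here is a polynomial in the $np$ coordinates of the data, with arbitrary real coefficients.

\begin{thm}
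Suppose Assumptions \ref{ass:data} and \ref{ass:large} hold.
\begin{enumerate}
\item[(a)] Every estimator $\mathbf T$ whose entries are polynomials of degree at most $p^{1/5}$ has
$$
R(\mathbf T)\ge\frac{q^{\lceil3B/2\rceil}\log p}{1800\,n}.
$$
\item[(b)] There is a prior on matrices $\bSigma\in\cF(q,B)$ with $\|\bSigma-I_p\|_\op^2\ge q^{\lceil3B/2\rceil}\log p/(200n)$ such that every polynomial $f$ of degree at most $p^{1/5}$ satisfies
$$
(\E_1f-\E_0f)^2\le2p^{-4/5}\,\mathrm{Var}_0(f).
$$
The subscript $0$ refers to $\bSigma^*=I_p$, and the subscript $1$ to $\bSigma^*$ drawn from the prior.
\end{enumerate}
\label{thm:lowdeg}
\end{thm}
\begin{proof}
See Appendix \ref{app:lowdeg}.
\end{proof}

The prior hides a regular graph of large girth on about $p^{1/4}$ variables and gives every pair in its band the same covariance $\theta$. The resulting perturbation has operator norm of order $q^B\theta$. However, a small set of nodes contains only $O(q^b)$ band pairs per node, as it would in a tree. This lets $\theta^2$ be of order $\log p/(nq^b)$ without being visible at low degree.

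\begin{cor}
Suppose Assumptions \ref{ass:data} and \ref{ass:large} hold. If $B\le2$, the scan estimator is minimax up to an absolute constant. If $B\ge3$, every estimator $\mathbf T$ as in Theorem \ref{thm:lowdeg}(a) has
$$
R(\mathbf T)\gtrsim B^{-2}q^{\lceil B/2\rceil-1}R(\hSigma),
$$
and the factor on the right is unbounded in $q$.
\end{cor}
\begin{proof}
For $B\le2$ we have $\lceil3B/2\rceil=B+1$, so Theorems \ref{thm:lower} and \ref{thm:scan} match. The second claim follows from Theorems \ref{thm:upper} and \ref{thm:lowdeg}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Measured by the exponent of the row sparsity, most of the operator-norm benefit of a wide band survives the loss of its seed graph. For example, when $B=4$ the coefficient of $\log p/n$ is $q^8$ under patternless sparsity, $q^6$ for the scan, and $q^5$ for the minimax rate. The low-degree barrier is present even though each row has a bounded number of nonzeros. This differs from sparse principal components, where bounded sparsity makes exhaustive search a polynomial-time method.

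Theorem \ref{thm:lowdeg} is unconditional, but it concerns polynomials, and the scan estimator is not a polynomial. The agreement of Theorems \ref{thm:scan} and \ref{thm:lowdeg} is evidence that $\lceil3B/2\rceil$ is the best exponent in polynomial time. It is not a proof, and general conjectures that turn low-degree bounds into running-time bounds have counterexamples \citep{BHJK25,Mao26}. A reduction from a standard hard problem would strengthen the evidence.

Several other questions remain. We have not determined which part of the factor $B^2$ in Theorem \ref{thm:upper} is necessary. Both estimators take $q$ and $B$ as given, and both analyses use Gaussian concentration of quadratic forms. Finally, the estimators are designed to locate limits. The exponent in the running time of the scan is large, as is $p_0(q,B)$, and a practical method that improves on thresholding over $\cF(q,B)$ would be valuable.

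\appendix

\section{Two Gaussian facts}

We write $\Z=\bS-\bSigma^*$ throughout. Both lemmas are standard; for the first see \citet{LM00}, and for the second see \citet{CZ12}.

\begin{lem}
Under Assumption \ref{ass:data}, for every fixed $p\times p$ matrix $\A$ and $u>0$,
$$
\P\left(|\langle\A,\Z\rangle|>4\|\A\|_F\sqrt{u/n}+4\|\A\|_\op\,u/n\right)\le2e^{-u}.
$$
\label{lem:conc}
\end{lem}
\begin{proof}
Let $\mu$ be the vector of eigenvalues of $\frac12\bSigma^{*1/2}(\A+\A^T)\bSigma^{*1/2}$. Then $\|\mu\|\le2\|\A\|_F$ and $\|\mu\|_\infty\le2\|\A\|_\op$. The variable $n\langle\A,\Z\rangle$ is distributed as $\sum_{i\le n}\sum_j\mu_j(\xi_{ij}^2-1)$, with independent standard normal $\xi_{ij}$. For $2|t|\|\mu\|_\infty<1$, its log moment generating function is at most $nt^2\|\mu\|^2/(1-2|t|\|\mu\|_\infty)$. Chernoff's bound gives the claim.
\end{proof}

\begin{lem}
Let $\bSigma_0\succ0$, and let $\Delta,\Delta'$ be symmetric with operator norms less than $\lambda_{\min}(\bSigma_0)$. Let $P_0,P,P'$ be the laws of $n$ centered Gaussian observations with covariances $\bSigma_0$, $\bSigma_0+\Delta$, $\bSigma_0+\Delta'$. Then
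$$
\int\frac{dP}{dP_0}\frac{dP'}{dP_0}\,dP_0=\det\big(I_p-\bSigma_0^{-1}\Delta\bSigma_0^{-1}\Delta'\big)^{-n/2}.
$$
\label{lem:det}
\end{lem}
\begin{proof}
By whitening and independence, we may take $\bSigma_0=I_p$ and $n=1$. The matrix $\Omega=(I_p+\Delta)^{-1}+(I_p+\Delta')^{-1}-I_p$ is positive definite. The integral equals $\det\{(I_p+\Delta)\Omega(I_p+\Delta')\}^{-1/2}$, and the matrix in braces is $I_p-\Delta\Delta'$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower} (minimax lower bound)}
\label{app:lower}

\paragraph{The seed graph.}
Let $m=2\lfloor p/(4q^{B+1})\rfloor$. Assumption \ref{ass:p} gives
\begin{equation}
m\ge\frac{p}{4q^{B+1}}\ge\frac{q\sqrt p}{4}.
\label{eq:m}
\end{equation}
Take $q$ forests, each made of $m$ complete $q$-ary trees of depth $B$. Let $J_a$ be the set of roots of forest $a$, and let $J=\bigcup_aJ_a$. Let $U$ be a further set of $mq^B/2$ nodes. Independently for each $a\in[q]$, draw a uniformly random injection $\phi_a$ from $U$ into the $mq^B$ leaves of forest $a$. Merge each $v\in U$ with the leaves $\phi_1(v),\dots,\phi_q(v)$, and delete the unused leaves.

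The resulting graph has maximum degree at most $q+1$ and at most $mq^{B+1}+mq^B/2\le p$ nodes. Adding isolated nodes gives $G\in\cG_q$. The labels of all nodes are fixed in advance. Let $c_v\in\{0,1\}^J$ indicate the $q$ roots above $v$. These roots are within distance $B$ of $v$.

\paragraph{The covariance matrix.}
Draw independent fair bits $\gamma_v$, $v\in U$, and let $\C$ be the $J\times U$ matrix with columns $\gamma_vc_v$. Put
$$
\theta^2=\frac14\min\left\{q^{-(B+1)},\ \frac{\log p}{n}\right\},
$$
and let $\bSigma^*$ be $I_p$ with its $J\times U$ and $U\times J$ blocks replaced by $\theta\C$ and $\theta\C^T$. The row sums of $\C$ are at most $q^B$ and its column sums are at most $q$. Hence
\begin{equation}
\theta^2\C\C^T\text{ has nonnegative elements and row sums at most }1/4.
\label{eq:rows}
\end{equation}
In particular $\frac12I_p\preceq\bSigma^*\preceq\frac32I_p$, so $\bSigma^*\in\cF(q,B)$.

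\paragraph{Reduction to testing.}
We have $\sum_{j\in J}\bSigma^*_{vj}=\theta q\gamma_v$. Given $\mathbf T$, let $\hat\gamma_v$ indicate that $\sum_{j\in J}\mathbf T_{vj}>\theta q/2$. Applying $\mathbf T-\bSigma^*$ to the indicator vector of $J$, whose squared norm is $qm$, gives
\begin{equation}
\|\mathbf T-\bSigma^*\|_\op^2\ge\frac{\theta^2q^2}{4qm}\sum_{v\in U}1\{\hat\gamma_v\ne\gamma_v\}
=\frac{\theta^2q^{B+1}}{8}\cdot\frac1{|U|}\sum_{v\in U}1\{\hat\gamma_v\ne\gamma_v\}.
\label{eq:assouad}
\end{equation}
It remains to bound each $\P(\hat\gamma_v\ne\gamma_v)$ below by an absolute constant.

\paragraph{One test.}
Fix $v$, and condition on $\gamma_w$ and $\phi_a(w)$ for all $w\ne v$ and all $a$. The $q$ roots above $v$ are then independent. The $a$th one equals any given element of $J_a$ with probability at most $q^B/(mq^B/2)=2/m$.

If $\gamma_v=0$, the matrices $\C=\C_0$ and $\bSigma^*=\bSigma_0$ are determined. Call the law of the data $P_0$. If $\gamma_v=1$, the law $P_1$ is a mixture over $c=c_v$ of Gaussian laws with covariance $\bSigma_0+\theta(ce_v^T+e_vc^T)$, where $e_v$ is the $v$th coordinate vector. The perturbation has norm $\theta\sqrt q<1/2$, so Lemma \ref{lem:det} applies.

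We have $\bSigma_0^{-1}e_v=e_v$, and the $J\times J$ block of $\bSigma_0^{-1}$ is $\mathbf K=(I-\theta^2\C_0\C_0^T)^{-1}$. For two vectors $c$ and $c'$, the matrix $\bSigma_0^{-1}\Delta\bSigma_0^{-1}\Delta'$ of the lemma is therefore
$$
\theta^2\big\{\bSigma_0^{-1}cc'^T+(c'^T\mathbf Kc)\,e_ve_v^T\big\}.
$$
Taking $c'$ to be an independent copy of $c$, we obtain
$$
\int\left(\frac{dP_1}{dP_0}\right)^2dP_0=\E\,(1-\theta^2c'^T\mathbf Kc)^{-n}.
$$

By \eqref{eq:rows} and the Neumann series, the symmetric matrix $\mathbf K$ has nonnegative elements and row sums at most $4/3$. Thus $z=\mathbf Kc$ has elements in $[0,4/3]$ and sum at most $4q/3$. It follows that $\theta^2c'^Tz\le1/6$, and so $(1-\theta^2c'^Tz)^{-n}\le\exp(\frac32n\theta^2c'^Tz)$. By convexity,
$$
\exp(\tfrac32n\theta^2z_j)\le1+\tfrac34z_je^{2n\theta^2}\le1+\tfrac34z_j\sqrt p.
$$
Averaging over $c'$ with $c$ fixed, and using \eqref{eq:m},
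$$
\E_{c'}(1-\theta^2c'^Tz)^{-n}\le\prod_{a=1}^q\Big(1+\frac{3\sqrt p}{2m}\sum_{j\in J_a}z_j\Big)\le\exp\Big(\frac{2q\sqrt p}{m}\Big)\le e^8.
$$
The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12\{\int(dP_1/dP_0)^2dP_0\}^{-1}$ \citep[Lemmas 2.6 and 2.7]{Tsybakov09}. Hence $\P(\hat\gamma_v\ne\gamma_v)\ge e^{-8}/4$. Taking expectations in \eqref{eq:assouad} completes the proof. \qed

\section{Proof of Theorem \ref{thm:upper} (minimum distance estimator)}
\label{app:upper}

Put $W=6Bq^{(B+1)/2}$. The main step is a bound on the noise that is uniform over seed graphs.

\begin{prop}
Let $u\ge1$ and $h=(36\log p+u)/n$. Under Assumption \ref{ass:data}, with probability at least $1-5e^{-u}$,
$$
N(\Z)\le60\,(W\sqrt h+W^2h).
$$
\label{prop:uniform}
\end{prop}

\begin{proof}
Let $\mathcal X$ be the set of vectors of norm at most one whose coordinates are multiples of $1/(4\sqrt p)$. Rounding toward zero shows that $\mathcal X$ is a $1/4$-net of the unit ball. Thus $\|\A\|_\op\le2\max_{x,y\in\mathcal X}|x^T\A y|$ for every $\A$. A coordinate takes at most $9\sqrt p$ values.

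Fix $G,G'\in\cG_q$ and $x,y\in\mathcal X$, and let $M=g(G)\cup g(G')$. Give the edges of $G$ one color and those of $G'$ another, keeping two copies of a common edge. All paths below are monochromatic.

\medskip\noindent{\em Step 1: rectangles.}
For a directed colored edge $e$, let $L(e,i)$ be the set of starting nodes of paths of length at most $i$ whose last step is $e$. Write $e^{-1}$ for the reversal of $e$. For each pair $\alpha=(e,i)$ with $i\in[B]$, put
$$
J_\alpha=L(e,i),\qquad K_\alpha=L(e^{-1},B+1-i).
$$
If $e$ is the $i$th step of a path of length at most $B$ from $j$ to $k$, then $jk\in J_\alpha\times K_\alpha$. A node belongs to $L(e,i)$ for at most $V_i$ directed edges of each color. By the Cauchy--Schwarz inequality and \eqref{eq:V}, all vectors $a,a'$ of norm at most one satisfy
\begin{equation}
\sum_\alpha\|a_{J_\alpha}\|\,\|a'_{K_\alpha}\|\le2\sum_{i=1}^B\sqrt{V_iV_{B+1-i}}\le W.
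\label{eq:rect}
\end{equation}
Index the pairs $\alpha$ by $r=1,2,\dots$ so that the weights $w_r=\|x_{J_r}\|\|y_{K_r}\|$ are nonincreasing, and put $w_r=0$ past the end of the list. Monotonicity and \eqref{eq:rect} give
\begin{equation}
\sum_{t\ge0}2^tw_{2^t}\le2\sum_rw_r\le2W.
\label{eq:cond}
\end{equation}

\medskip\noindent{\em Step 2: rebuilding the band.}
For $t\ge0$, let $E_t$ be the set of undirected colored edges that occur in pairs of index $r<2^{t+1}$. Let $M_t$ be the set of $jk$, $j\ne k$, joined by a path of length at most $B$ in $E_t$. Put $E_{-1}=M_{-1}=\emptyset$. The sets $M_t$ increase to $M$, so
$$
x^T\Z_My=\sum_{t\ge0}\langle\A_t,\Z\rangle,\qquad\text{where }\A_t=(xy^T)_{M_t\setminus M_{t-1}}.
$$
If $jk\in M\setminus M_{t-1}$, then a path of length at most $B$ from $j$ to $k$ uses an edge outside $E_{t-1}$. Hence $jk\in J_r\times K_r$ for some $r\ge2^t$. This has two consequences. First,
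$$
\|\A_t\|_F\le\Big(\sum_{r\ge2^t}w_r^2\Big)^{1/2}\le\sum_{l\ge t}2^{l/2}w_{2^l}.
$$
Second, for unit vectors $a$ and $a'$,
$$
|a^T\A_ta'|\le\sum_{r\ge2^t}\Big(\sum_{j\in J_r}|a_jx_j|\Big)\Big(\sum_{k\in K_r}|a'_ky_k|\Big)
\le\sum_{r\ge2^t}w_r\|a_{J_r}\|\|a'_{K_r}\|\le Ww_{2^t},
$$
by \eqref{eq:rect}. We now sum over $t$ and use \eqref{eq:cond}, as in Stechkin's inequality from nonlinear approximation \citep[see][]{DeVore98}. Since $\sum_{t\le l}2^{t/2}\le3.5\cdot2^{l/2}$,
\begin{equation}
\sum_t2^{t/2}\|\A_t\|_F\le7W,\qquad\sum_t2^t\|\A_t\|_\op\le2W^2.
\label{eq:sums}
\end{equation}

\medskip\noindent{\em Step 3: counting.}
The matrix $\A_t$ is determined by the ordered list of the colored edges of index $r<2^{t+1}$, together with the values of $x$ and $y$ at their endpoints. Allowing blanks, each place in the list has at most $2p^2(9\sqrt p)^4+1\le p^{18}$ possible contents. Thus, as $G,G',x,y$ vary, $\A_t$ ranges over a deterministic family of at most $p^{36\cdot2^t}$ matrices.

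Apply Lemma \ref{lem:conc} to each member of this family, with $2^tnh$ in place of $u$. The total failure probability is at most $\sum_t2e^{-2^tu}\le3e^{-u}$. Outside the failure event, \eqref{eq:sums} gives
$$
|x^T\Z_My|\le\sum_t\big(4\cdot2^{t/2}\|\A_t\|_F\sqrt h+4\cdot2^t\|\A_t\|_\op h\big)\le28W\sqrt h+8W^2h
$$
for all $G,G',x,y$ at once. Hence $\|\Z_M\|_\op\le56W\sqrt h+16W^2h$ for all $G,G'$. Lemma \ref{lem:conc} also gives $\max_j|\Z_{jj}|\le4\sqrt h+4h$ with probability at least $1-2e^{-u}$. Adding these bounds proves the proposition.
\end{proof}

Since $\hSigma-\bSigma^*$ is supported on $\bar g(G)\cup\bar g(G')$ for some $G,G'\in\cG_q$,
$$
\|\hSigma-\bSigma^*\|_\op\le N(\hSigma-\bSigma^*)\le N(\bS-\hSigma)+N(\Z)\le2N(\Z).
$$
We also have $\|\hSigma-\bSigma^*\|_\op\le2$. Use the first bound when $W\sqrt h\le1$ and the second otherwise. Then, for every $u\ge1$,
$$
\P\left(\|\hSigma-\bSigma^*\|_\op^2>240^2\,W^2\,\frac{36\log p+u}{n}\right)\le5e^{-u}.
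$$
Integrating over $u$ gives $R(\hSigma)\lesssim W^2\log p/n$. Together with $R(\hSigma)\le4$, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:scan} (scan estimator)}
\label{app:scan}

Let $G\in\cG_q$ be a seed graph for $\bSigma^*$. Let $\Gamma_j$ be the ball of radius $Bs$ around $j$ in $G$, which has at most $\nu=3q^{Bs}$ nodes. Define $\mathcal A$ to be the event that
\begin{equation}
\|\Z_{U\times U}\|_F^2\le r\lambda^2/2\quad\text{whenever }U=\Gamma_{j_1}\cup\dots\cup\Gamma_{j_r}\text{ and }1\le r\le s.
\label{eq:event}
\end{equation}

\paragraph{Probability of $\mathcal A$.}
The Frobenius unit sphere of matrices supported on $U\times U$ has a $1/2$-net of size at most $5^{(s\nu)^2}$. This is at most $p$ once $p_0$ is large. Apply Lemma \ref{lem:conc} to the net with $u=6r\log p$, which is at most $n$ by Assumption \ref{ass:large}. Except with probability $2p^{1-6r}$, we get $\|\Z_{U\times U}\|_F\le16\sqrt{u/n}$, which implies \eqref{eq:event}. There are at most $p^r$ sets $U$ for each $r$, so
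$$
\P(\mathcal A^c)\le\sum_{r\ge1}2p^{1-5r}\le4p^{-4}.
$$

\paragraph{Noise on the selected pairs.}
Work on $\mathcal A$. Consider a round of the algorithm, with current selection $M$ and chosen set $I$. Join two nodes of $I$ if they form a pair in $g(G)\setminus M$. We claim that this graph on $I$ is connected.

Suppose it has components $I_1,\dots,I_r$ with $r\ge2$. Since $I$ is a smallest heavy set, $e_M(I_a)\le\lambda^2(|I_a|-1)$ for each $a$. The pairs outside $M$ that join different components therefore contribute more than
$$
\lambda^2(|I|-1)-\lambda^2\sum_a(|I_a|-1)=\lambda^2(r-1)\ge r\lambda^2/2
$$
to $e_M(I)$. These pairs are not in $g(G)$, so $\bS_{jk}=\Z_{jk}$ on them. But $I_a\subseteq\Gamma_{j_a}$ for any $j_a\in I_a$, and this contradicts \eqref{eq:event}.

By the claim, every $j\in I$ satisfies $I\subseteq\Gamma_j$, and the round selects a new pair $jk\in g(G)$. So a node belongs to at most $V_B$ chosen sets. From now on let $M$ be the final selection. Row $j$ of $\bar M$ has at most $sV_B$ elements, all in $\Gamma_j$. We bound the norm of the symmetric matrix $\Z_{\bar M}$ by its largest absolute row sum. The Cauchy--Schwarz inequality and \eqref{eq:event} with $r=1$ then give
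\begin{equation}
\|\Z_{\bar M}\|_\op^2\le sV_B\lambda^2\le18q^{B+b}\lambda^2\le18q^{2B-b}\lambda^2.
\label{eq:noise}
\end{equation}

\paragraph{Signal on the other pairs.}
We cover $g(G)$ by cliques. If $B$ is even, take for each node $v$ the set $Q$ of nodes within distance $b$ of $v$. If $B$ is odd, take for each edge the set $Q$ of nodes within distance $b$ of at least one of its endpoints. By looking at the middle of a shortest path, we see that each pair of $g(G)$ lies in some $Q\times Q$. By \eqref{eq:V}, each $Q$ has at most $s$ nodes, and each node lies in at most $3q^{B-b}$ of the sets. Also $Q\subseteq\Gamma_j$ for $j\in Q$.

Let $\mathbf R=\bSigma^*-\bSigma^*_{\bar M}$, which is supported on $g(G)\setminus M$. No $Q$ is heavy at termination, so on $\mathcal A$,
$$
\|\mathbf R_{Q\times Q}\|_F\le e_M(Q)^{1/2}+\|\Z_{Q\times Q}\|_F\le2\lambda\sqrt s.
$$
For unit vectors $x$ and $y$, it follows that
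$$
|x^T\mathbf Ry|\le\sum_Q\sum_{j,k\in Q}|x_j\mathbf R_{jk}y_k|\le2\lambda\sqrt s\sum_Q\|x_Q\|\|y_Q\|\le6\lambda\sqrt s\,q^{B-b}.
$$
Since $\tSigma-\bSigma^*=\Z_{\bar M}-\mathbf R$, this bound and \eqref{eq:noise} give $\|\tSigma-\bSigma^*\|_\op^2\lesssim q^{2B-b}\lambda^2$ on $\mathcal A$.

\paragraph{The complement of $\mathcal A$.}
No two-element set is heavy at termination, so $|\bS_{jk}|\le\lambda$ outside $\bar M$. Thus $\|\tSigma-\bSigma^*\|_\op\le\|\Z\|_F+p\lambda$ always. We have $\E\Z_{jk}^4\lesssim n^{-2}$, and hence $\E\|\Z\|_F^4\lesssim p^4/n^2$. By the Cauchy--Schwarz inequality, the contribution of $\mathcal A^c$ to the risk is $\lesssim p^2\lambda^2\,\P(\mathcal A^c)^{1/2}\lesssim\lambda^2$. \qed

\section{Proof of Theorem \ref{thm:lowdeg} (low-degree lower bound)}
\label{app:lowdeg}

We first construct a seed graph whose band is much sparser on small sets than on the whole graph.

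\begin{lem}
There is $\eta=\eta(q,B)>0$ such that, for every sufficiently large even $m$, some $(q+1)$-regular graph $H$ on $[m]$ has girth greater than $2B$ and satisfies
$$
|g(H)\cap(O\times O)|\le17q^b|O|\quad\text{for all }O\subseteq[m]\text{ with }|O|\le\eta m.
$$
\label{lem:graph}
\end{lem}

\begin{proof}
Put $\kappa=3q^B$ and $\epsilon=1/(2\kappa^3)$. Give each node $q+1$ half-edges and match them uniformly at random. As $m\to\infty$, the probability that the resulting multigraph has no cycle of length at most $1/\epsilon$, counting loops and double edges, tends to a positive limit \citep{Bollobas80,Wormald81}.

Suppose a set of $v\le m/2$ nodes spans at least $(1+\epsilon)v$ edges. Then some $\lceil(1+\epsilon)v\rceil$ of its half-edges, from distinct edges, are matched inside the set. Revealing their partners one at a time, each falls in the set with conditional probability at most $2v/m$. So the expected number of such sets is at most
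$$
\binom mv2^{(q+1)v}(2v/m)^{(1+\epsilon)v}\le\big\{e\,2^{q+3}(v/m)^\epsilon\big\}^v.
$$
Choose $\eta_0\in(0,1/2]$ with $e\,2^{q+3}\eta_0^\epsilon\le1/2$. The sum of these bounds over $1\le v\le\eta_0m$ tends to zero by dominated convergence. For large even $m$, there is therefore a $(q+1)$-regular graph $H$ of girth greater than $1/\epsilon>2B$ in which any $v\le\eta_0m$ nodes span at most $(1+\epsilon)v$ edges.

Let $\eta=\eta_0/\kappa$ and $|O|\le\eta m$. The nodes within distance $B$ of $O$ induce a subgraph with at most $\kappa|O|\le\eta_0m$ nodes. This subgraph contains all paths of length at most $B$ between nodes of $O$. If one of its components has $v$ nodes and contains a cycle, then $v>1/\epsilon$, and deleting at most $\epsilon v+1\le2\epsilon v$ edges turns the component into a tree. We thus obtain a forest by deleting at most $2\epsilon\kappa|O|=|O|/\kappa^2$ edges. At most $\kappa^2$ ordered pairs are joined by a path of length at most $B$ through a given edge. So all but at most $|O|$ of the pairs being counted are within distance $B$ in the forest.

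Root each tree. A path from $j$ to a node of no greater depth goes up $a$ steps and then down $a'\le a$ steps. Given $j$, $a$ and $a'$, there are at most $q^{a'}$ endpoints. Under the constraint $a+a'\le B$, the number of endpoints for a given $j$ is at most
$$
\sum_{a'=0}^b(B-2a'+1)q^{a'}\le q^b\sum_{i\ge0}(2i+2)2^{-i}=8q^b.
$$
The forest therefore accounts for at most $16q^b|O|$ ordered pairs.
\end{proof}

\paragraph{The prior.}
Let $m$ be the largest even integer not exceeding $p^{1/4}$, and let $D=\lfloor p^{1/5}\rfloor$. For $p_0$ large, Lemma \ref{lem:graph} applies and $D\le\eta m$. Draw a uniformly random injection $\pi:[m]\to[p]$, and let $\A_\pi$ be the indicator matrix of the image of $g(H)$. By the girth condition, every nonzero row of $\A_\pi$ has exactly $V_B$ ones. If $x_\pi$ is the indicator vector of the image of $\pi$ divided by $\sqrt m$, then
$$
x_\pi^T\A_\pi x_\pi=\|\A_\pi\|_\op=V_B.
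$$
Put
$$
\bSigma_\pi=I_p+\theta\A_\pi,\qquad\theta^2=\frac{\log p}{200\,nq^b}.
$$
Assumption \ref{ass:large} and \eqref{eq:V} give $\theta V_B\le1/2$, so $\bSigma_\pi\in\cF(q,B)$. Moreover,
\begin{equation}
\|\bSigma_\pi-I_p\|_\op^2=\theta^2V_B^2\ge\frac{q^{2B-b}\log p}{200\,n}.
\label{eq:sep}
\end{equation}

\paragraph{Low-degree inner products.}
Let $P_0$ be the law of the data under $I_p$, and let $L_\pi$ be the density of their law under $\bSigma_\pi$ with respect to $P_0$. Write $L_\pi=\sum_iL_\pi^{(i)}$ for the decomposition in $L^2(P_0)$ by Hermite degree, and put $L_\pi^{\le D}=\sum_{i\le D}L_\pi^{(i)}$. For two injections, let $O$ be the intersection of their images, let $r=|O|$, and let
$$
\Phi(\pi,\pi')=\E_0\big[L_\pi^{\le D}L_{\pi'}^{\le D}\big].
$$
We claim that
\begin{equation}
\Phi=1\ \text{ if }r\le1,\qquad\text{and}\qquad0\le\Phi\le p^{r/10}\ \text{ always}.
\label{eq:Phi}
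\end{equation}

As in the spiked Wishart calculation of \citet{BKW20}, we view $\Phi$ as a truncated power series. Let $0<\rho\le1$, and replace each observation $\X$ by $\rho\X+\sqrt{1-\rho^2}\,\xi$ with independent standard normal $\xi$. This changes the covariance to $I_p+\rho^2\theta\A_\pi$. It acts on $L_\pi$ as the Ornstein--Uhlenbeck operator, which multiplies $L_\pi^{(i)}$ by $\rho^i$. By Lemma \ref{lem:det},
$$
\sum_i\rho^i\,\E_0\big[L_\pi^{(i)}L_{\pi'}^{(i)}\big]=\det(I_p-\rho^2\theta^2\A_\pi\A_{\pi'})^{-n/2}
=\exp\Big\{\frac n2\sum_{l\ge1}\frac{(\rho\theta)^{2l}}{l}\trace\big[(\A_\pi\A_{\pi'})^l\big]\Big\}.
$$
The traces are nonnegative, so every coefficient of this series in $\rho$ is nonnegative. Hence $\Phi$ lies between the constant term, which is $1$, and $\rho^{-D}$ times the right-hand side.

The traces count closed walks that alternate between the two bands, and every node of such a walk lies in $O$. Let $\A$ and $\A'$ be the restrictions of $\A_\pi$ and $\A_{\pi'}$ to $O\times O$. Both have operator norm at most $V_B$, so the $l$th trace is at most $\|\A\|_F\|\A'\|_FV_B^{2l-2}$. Since $\theta V_B\le1/2$,
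$$
1\le\Phi\le\rho^{-D}\exp\big(n\rho^2\theta^2\|\A\|_F\|\A'\|_F\big).
$$
There are three cases.
\begin{enumerate}
\item[(i)] If $r\le1$, then $\A=0$. Taking $\rho=1$ gives $\Phi=1$.
\item[(ii)] If $2\le r\le\eta m$, then Lemma \ref{lem:graph} gives $\|\A\|_F\|\A'\|_F\le17q^br$. Taking $\rho=1$ gives $\Phi\le p^{17r/200}$.
\item[(iii)] If $r>\eta m$, then $r\ge D$ and $\|\A\|_F\|\A'\|_F\le V_Br$. Taking $\rho^2=1/V_B$ gives $\Phi\le V_B^{r/2}p^{r/200}$, which is at most $p^{r/10}$ for $p_0$ large.
\end{enumerate}
This proves \eqref{eq:Phi}.

Now let $\pi$ and $\pi'$ be independent. Then $\P(r=i)\le\binom mi(m/p)^i\le(m^2/p)^i$, and $m^2/p\le p^{-1/2}$. For $p_0$ large, \eqref{eq:Phi} therefore gives
\begin{align}
\E\Phi-1&\le\sum_{i\ge2}p^{-2i/5}\le2p^{-4/5},\label{eq:first}\\
p\,\E\big[(r/m)^2\Phi\big]&\le1+\sum_{i\ge2}i^2p^{-(i-1)/2+i/10}\le4.\label{eq:second}
\end{align}

\paragraph{Proof of (b).}
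Let $\bar L$ be the average of $L_\pi^{\le D}$ over $\pi$. For $f$ of degree at most $D$,
$$
\E_1f-\E_0f=\E_0\big[(\bar L-1)(f-\E_0f)\big],\qquad\text{and}\qquad\E_0(\bar L-1)^2=\E\Phi-1.
$$
The result follows from the Cauchy--Schwarz inequality, \eqref{eq:first} and \eqref{eq:sep}.

\paragraph{Proof of (a).}
Let $\delta=R(\mathbf T)^{1/2}$. Under $\bSigma_\pi$, the polynomial $x_\pi^T(\mathbf T-I_p)x_\pi$ has expectation at least $\theta V_B-\delta$. Since its degree is at most $D$, this expectation equals $\E_0[L_\pi^{\le D}x_\pi^T(\mathbf T-I_p)x_\pi]$. Let $\mathbf Y$ be the average of $L_\pi^{\le D}x_\pi x_\pi^T$ over $\pi$. Then
$$
\theta V_B-\delta\le\E_0\langle\mathbf T-I_p,\mathbf Y\rangle\le\big(p\,\E_0\|\mathbf T-I_p\|_\op^2\big)^{1/2}\big(\E_0\|\mathbf Y\|_F^2\big)^{1/2}.
$$
Because $I_p\in\cF(q,B)$, we have $\E_0\|\mathbf T-I_p\|_\op^2\le\delta^2$. Because $x_\pi^Tx_{\pi'}=r/m$, we have $\E_0\|\mathbf Y\|_F^2=\E[(r/m)^2\Phi]$. By \eqref{eq:second}, the right-hand side above is at most $2\delta$. Thus $\delta\ge\theta V_B/3$, and \eqref{eq:sep} completes the proof. \qed

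\begin{thebibliography}{99}\small

\bibitem[Bandeira et al.(2020)]{BKW20}
Bandeira, A. S., Kunisky, D. \& Wein, A. S. (2020), Computational hardness of certifying bounds on constrained PCA problems, {\em Innovations in Theoretical Computer Science}.

\bibitem[Bhaskara et al.(2010)]{BCCFV10}
Bhaskara, A., Charikar, M., Chlamtac, E., Feige, U. \& Vijayaraghavan, A. (2010), Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, {\em ACM Symposium on Theory of Computing}.

\bibitem[Bickel \& Levina(2008)]{BL08}
Bickel, P. J. \& Levina, E. (2008), Covariance regularization by thresholding, {\em Annals of Statistics} {\bf 36}, 2577--2604.

\bibitem[Bien(2016)]{Bien16}
Bien, J. (2016), Graph-guided banding of the covariance matrix, arXiv:1606.00451.

\bibitem[Bollob\'as(1980)]{Bollobas80}
Bollob\'as, B. (1980), A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, {\em European Journal of Combinatorics} {\bf 1}, 311--316.

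\bibitem[Buhai et al.(2025)]{BHJK25}
Buhai, R.-D., Hsieh, J.-T., Jain, A. \& Kothari, P. K. (2025), The quasi-polynomial low-degree conjecture is false, arXiv:2505.17360.

\bibitem[Cai \& Yuan(2012)]{CY12}
Cai, T. T. \& Yuan, M. (2012), Adaptive covariance matrix estimation through block thresholding, {\em Annals of Statistics} {\bf 40}, 2014--2042.

\bibitem[Cai \& Zhou(2012)]{CZ12}
Cai, T. T. \& Zhou, H. H. (2012), Optimal rates of convergence for sparse covariance matrix estimation, {\em Annals of Statistics} {\bf 40}, 2389--2420.

\bibitem[Chen et al.(2012)]{CGT12}
Chen, R. Y., Gittens, A. \& Tropp, J. A. (2012), The masked sample covariance estimator: an analysis using matrix concentration inequalities, {\em Information and Inference} {\bf 1}, 2--20.

\bibitem[DeVore(1998)]{DeVore98}
DeVore, R. A. (1998), Nonlinear approximation, {\em Acta Numerica} {\bf 7}, 51--150.

\bibitem[Ding et al.(2024)]{DKWB24}
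Ding, Y., Kunisky, D., Wein, A. S. \& Bandeira, A. S. (2024), Subexponential-time algorithms for sparse PCA, {\em Foundations of Computational Mathematics} {\bf 24}.

\bibitem[Elimelech \& Huleihel(2025)]{EH25}
Elimelech, D. \& Huleihel, W. (2025), Detecting arbitrary planted subgraphs in random graphs, arXiv:2503.19069.

\bibitem[Hopkins(2018)]{Hopkins18}
Hopkins, S. B. (2018), {\em Statistical Inference and the Sum of Squares Method}, PhD thesis, Cornell University.

\bibitem[Kunisky et al.(2019)]{KWB19}
Kunisky, D., Wein, A. S. \& Bandeira, A. S. (2019), Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.

\bibitem[Laurent \& Massart(2000)]{LM00}
Laurent, B. \& Massart, P. (2000), Adaptive estimation of a quadratic functional by model selection, {\em Annals of Statistics} {\bf 28}, 1302--1338.

\bibitem[Levina \& Vershynin(2012)]{LV12}
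Levina, E. \& Vershynin, R. (2012), Partial estimation of covariance matrices, {\em Probability Theory and Related Fields} {\bf 153}, 405--419.

\bibitem[Mao et al.(2023)]{MWZ23}
Mao, C., Wein, A. S. \& Zhang, S. (2023), Detection-recovery gap for planted dense cycles, arXiv:2302.06737.

\bibitem[Mao(2026)]{Mao26}
Mao, S. (2026), The polynomial-time low-degree conjecture is false, arXiv:2607.20318.

\bibitem[Schramm \& Wein(2022)]{SW22}
Schramm, T. \& Wein, A. S. (2022), Computational barriers to estimation from low-degree polynomials, {\em Annals of Statistics} {\bf 50}, 1833--1858.

\bibitem[Tsybakov(2009)]{Tsybakov09}
Tsybakov, A. B. (2009), {\em Introduction to Nonparametric Estimation}, Springer.

\bibitem[Wagaman \& Levina(2009)]{WL09}
Wagaman, A. S. \& Levina, E. (2009), Discovering sparse covariance structures with the Isomap, {\em Journal of Computational and Graphical Statistics} {\bf 18}, 551--572.

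\bibitem[Wormald(1981)]{Wormald81}
Wormald, N. C. (1981), The asymptotic distribution of short cycles in random regular graphs, {\em Journal of Combinatorial Theory, Series B} {\bf 31}, 168--182.

\end{thebibliography}

\end{document}
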